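# Averaged over Prices, Storage Control with Independent Demands Has Sample Complexity Θ(ε⁻³ᐟ²)

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Tan and Yu show that sample-based dynamic programming (SDP) controls a battery over $n$ slots with regret $O(n\epsilon)$ from order $\epsilon^{-3}$ demand samples per slot. For worst-case prices, no method can lower the exponent below 2. We determine how far it falls when prices are not tuned to the demand. Take any battery in their model, any independent demands, and any effective buying and selling prices in a fixed positive range. Raise these prices to a common power drawn uniformly from $[1,2]$. For a lossless battery this only steepens the tariff; for a lossy one it also changes the round-trip efficiency. With $N$ samples per slot, SDP without discretization has expected regret $O(\min\{TN^{-2/3},\,n\log(2N)/N\})$, where $T$ is the energy turnover. We construct two-tier instances on which every learner has expected regret $\Omega(\min\{TN^{-2/3},\,n/N\})$. Hence $\Theta(\epsilon^{-3/2})$ samples are necessary and sufficient for averaged regret $\epsilon T$, uniformly in the horizon. For averaged regret $n\epsilon$, the exponent is 1, up to a logarithm. A second example shows that the improvement can fail if the efficiency of a lossy battery is held fixed.**

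***Index Terms*—Storage Control, Sample Complexity, Lower Bound, Smoothed Analysis.**

## I. Introduction

A storage operator who buys demand records needs to know how many are worth buying. Wang, Tan and Yu [1] posed this as a sample complexity problem. They run dynamic programming on empirical distributions, and obtain regret $O(n\epsilon)$ with probability $1-\delta$ from $O(\epsilon^{-3}\log\frac1\delta)$ samples.

The usual obstacle to improving such a bound is a near tie. If a stored unit is worth almost exactly the current price, the right decision takes order $\epsilon^{-2}$ samples to find. Such a tie requires the demand distribution to match the tariff. We ask what happens when the demand distribution is fixed first and the prices are then varied.

Varying the prices makes any single tie unlikely. A battery, however, makes many decisions, and each tariff may bring a different one close to a tie. We prove that these effects balance at the exponent $3/2$.

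Table I summarizes the results, all for independent demands. The turnover $T\le 2n+1$ bounds the expected energy that can enter the battery, in units of its capacity. The averaged rows concern expected regret over the price family of Section III, with prices in a fixed positive range.

| Source | Prices | Regret | Samples per slot |
|---|---|---|---|
| [1] | worst case | $O(n\epsilon)$ | $O(\epsilon^{-3}\log\frac1\delta)$ |
| Standard; see Remark 2 | worst case | $n\epsilon$ or $T\epsilon$ | $\Omega(\epsilon^{-2})$ |
| This paper | averaged | $T\epsilon$ | $\Theta(\epsilon^{-3/2})$ |
| This paper | averaged | $n\epsilon$ | $\Omega(\epsilon^{-1})$, $O(\epsilon^{-1}\log\frac1\epsilon)$ |

TABLE I: Sample complexity of storage control

Section II reviews earlier work, and Section III gives the model. Section IV proves the upper bounds, and Section V the lower bounds. Section VI concludes.

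## II. Related Work

### A. Storage Control

Van de Ven *et al.* established the double-threshold structure of optimal control [2]. The model of [1] builds on theirs and includes leakage and conversion losses. Xu *et al.* used a recursion for the marginal value of stored energy [3], which we write below as a median. Recent regret bounds concern trading under random prices [4] and adversarial online control [5]. Our question instead concerns demand samples collected before operation.

### B. Sample Complexity

The bound of [1] rests on a theorem of Guo *et al.* for product distributions [6]. In inventory control, Cheung and Simchi-Levi treated order capacities [7]. Xie *et al.* obtained a horizon-free $N^{-1/2}$ rate for base-stock policies [8], and Qin *et al.* studied multistage information limits [9]. Jin *et al.* obtained a horizon-free $N^{-1/2}$ rate for single-item stopping [10]. From [10] we borrow the idea of treating the errors of empirical dynamic programming as a backward martingale with bounded total variance.

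Faster rates are known under additional conditions. Chen and Ma describe the range from $N^{-1/2}$ to $N^{-1}$ for the newsvendor [11]. Wang, Blanchet and Glynn prove fast rates for stochastic control under growth, regularity and margin conditions [12]. We impose no such conditions on the demand. We randomize the prices instead, in the spirit of smoothed analysis [13]. For a single newsvendor decision, the resulting $1/N$ rate follows from the quantile decomposition of the continuous ranked probability score [14].

Cube-root behavior is classical in monotone hazard estimation and related problems [15], [16]. Our lower bound embeds such a hazard in a battery. The upper bounds use the margin principle [17], Kingman's exponential bound [18], and lattice arguments [19]. Raising prices to a power acts like a change in risk aversion, whose effect on stopping rules is studied in [20].

### C. Our Contribution

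- We prove a price-averaged lower bound for every learner, using a tariff that alternates between two prices.
- We match its $TN^{-2/3}$ branch up to a constant and its $n/N$ branch up to a logarithm. The upper bounds allow leakage, conversion losses and both speed limits. To our knowledge, they are the first rates faster than $N^{-1/2}$ for multistage storage with arbitrary demand marginals.
- We show that, for a lossy battery of fixed efficiency, randomizing all tier prices need not improve on $N^{-1/2}$.

## III. Model

We use the model of [1], with capacity 1 and an initially empty battery. The demands $d_1,\dots,d_n\ge0$ are independent. The tariff is $p_i$, the conversion efficiencies are $\mu_c,\mu_d$, the speed limits are $\overline A_c,\overline A_d$, and the retention factor is $\gamma\in(0,1]$. Put
$$a=\min\{1,\mu_c\overline A_c\},\qquad u_i=\min\{1,\overline A_d,d_i/\mu_d\},\qquad b_i=p_i/\mu_c,\qquad s_i=\mu_dp_i .$$
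We assume $0<\rho\le s_i\le b_i\le1$.

Simultaneous charging and discharging never helps [1, Appendix A]. A policy therefore observes the demands up to slot $i$ and chooses a level
$$y_i\in[0,1]\cap[c_i-u_i,\;c_i+a],\qquad c_i=\gamma y_{i-1},\qquad y_0=0. \tag{1}$$
It pays $p_id_i+b_i(y_i-c_i)^+-s_i(y_i-c_i)^-$. We drop the first term, which does not affect regret.

**Turnover:** Define
$$T=1+n(1-\gamma)+\sum_i\mathbb E u_i .$$
Energy put into the battery is discharged, leaks, or remains at the end. Hence every policy satisfies
$$\mathbb E\sum_i(y_i-c_i)^+\le T,\qquad \mathbb E\sum_i(y_i-c_i)^-\le T. \tag{2}$$

**Price family:** For $\lambda>0$, keep (1) and let
$$g_i(x)=b_i^\lambda x^+-s_i^\lambda x^-,\qquad H_\lambda(\pi)=\mathbb E\sum_i g_i(y_i-c_i).$$
If $\mu_c=\mu_d=1$, this is the same battery under the tariff $p_i^\lambda$. In general, the round-trip efficiency becomes $(\mu_c\mu_d)^\lambda$. Write $H^*_\lambda=\min_\pi H_\lambda(\pi)$ and $\mathrm{Reg}_\lambda(\pi)=H_\lambda(\pi)-H^*_\lambda$.

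**Learning:** A learner knows the battery, the prices and $\lambda$. It receives $N$ independent samples of each demand and returns a policy $\hat\pi_\lambda$, which is evaluated on fresh demands. Its averaged regret is
$$\overline R_N=\int_1^2\mathbb E\,\mathrm{Reg}_\lambda(\hat\pi_\lambda)\,d\lambda .$$
The demand distributions do not depend on $\lambda$.

## IV. Theory and Algorithm

We fix $\lambda$ and omit it where no confusion arises.

### A. Optimal Control Policy: Marginal Values

Let $f:[0,1]\to[0,1]$ be nonincreasing. Extend it by $+\infty$ to the left of $0$ and by $-\infty$ to the right of $1$. Define
$$M_i[f](c,u)=\max_{y\in[0,1]\cap[c-u,c+a]}\Big\{\int_0^y f-g_i(y-c)\Big\}, \tag{3}$$
$$\Phi_i[f](c,u)=\operatorname{median}\{f(c-u),\,f(c),\,f(c+a),\,b_i^\lambda,\,s_i^\lambda\}.$$
The function $\Phi_i[f]$ takes values in $[0,1]$ and is nonincreasing in $c$. The following facts are proved in Appendix A.

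**Lemma IV.1.** *On $c\in[0,1]$:*

*(a) $M_i[f](c,u)$ is Lipschitz in $c$, with derivative $\Phi_i[f](c,u)$ almost everywhere.*

*(b) $\|\Phi_i[f](\cdot,u)-\Phi_i[\tilde f](\cdot,u)\|_2\le\|f-\tilde f\|_2$.*

*(c) $\Phi_i[f](c,u)-\Phi_i[f](c,0)$ is nonnegative and has integral at most $u$.*

The objective in (3) is concave. Its derivative is $f(y)-b_i^\lambda$ for $y>c$ and $f(y)-s_i^\lambda$ for $y<c$. The *gap* of a decision is its shortfall from the maximum in (3). It equals the integral of the absolute derivative between the decision and a maximizer.

**Lemma IV.2.** *Let $f_1,\dots,f_n$ be such functions, with $f_n=0$. Put $J_n=0$ and*
$$J_i(y)=\gamma\,\mathbb E\,\Phi_{i+1}[f_{i+1}](\gamma y,u_{i+1})-f_i(y).$$
*The expected total gap of a policy $\pi$ with respect to $(f_i)$ is*
$$H(\pi)+\mathbb E\sum_i\int_0^{y_i}J_i+\mathrm{const},$$
*where the constant does not depend on $\pi$.*

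*Proof.* The gap in slot $i$ is $M_i[f_i](c_i,u_i)-\int_0^{y_i}f_i+g_i(y_i-c_i)$. The variable $u_{i+1}$ is independent of $y_i$. By Lemma IV.1(a), the function $\mathbb E M_{i+1}[f_{i+1}](\gamma y,u_{i+1})-\int_0^yf_i$ has derivative $J_i$. Sum over slots, using $c_1=0$. □

Define the true marginal values by $w_n=0$ and
$$z_i(y,u)=\gamma\Phi_{i+1}[w_{i+1}](\gamma y,u),\qquad w_i(y)=\mathbb E z_i(y,u_{i+1}).$$
For these, $J_i=0$. The policy $\pi^*$ that takes the smallest maximizer in (3) is therefore optimal. It is a double-threshold policy, and we denote its levels by $y_i^*$. Moreover, *the regret of any policy equals its expected total gap with respect to $(w_i)$.*

### B. Sample-Based Dynamic Programming

We analyze the SDP of [1] without its grids.

**Algorithm 1.**

1. Set $\hat w_n=0$.
2. For $i=n-1,\dots,1$, put $\hat z_i(y,u)=\gamma\Phi_{i+1}[\hat w_{i+1}](\gamma y,u)$. Let $\hat w_i(y)$ be its average over the samples of $u_{i+1}$.
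3. In slot $i$, choose the smallest maximizer $\hat y_i$ of (3) with $f=\hat w_i$.

Below, $\mathbb E_u$ and $\operatorname{Var}_u$ use the true law of $u_{i+1}$, with the data fixed. Define
$$\xi_i=\hat w_i-\mathbb E_u\hat z_i,\qquad v_i=\operatorname{Var}_u z_i,\qquad \hat v_i=\operatorname{Var}_u\hat z_i,\qquad e_i=\operatorname{Var}_u(\hat z_i-z_i).$$
All four are functions of $y$, and are zero for $i=n$. Given the samples of slots after $i+1$, the error $\xi_i(y)$ averages $N$ independent centered variables in $[-1,1]$, each with variance $\hat v_i(y)$.

Apply Lemma IV.2 to $(\hat w_i)$, for which $J_i=-\xi_i$. SDP has zero gap and $\pi^*$ has nonnegative gap. Thus, for every data set,
$$\mathrm{Reg}(\hat\pi)\le\mathbb E\sum_i\int_{y_i^*}^{\hat y_i}\xi_i(y)\,dy . \tag{4}$$

### C. Sample Complexity of SDP

**Theorem IV.1.** *For every battery, all independent demands, all prices with $\rho\le s_i\le b_i\le1$, and every $N\ge1$, Algorithm 1 satisfies*
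$$\overline R_N\le C_\rho\min\Big\{\frac{T}{N^{2/3}},\ \frac{n\log(2N)}{N}\Big\},$$
*where $C_\rho$ depends only on $\rho$.*

The second bound is proved in Appendix B. We divide the proof of the first into three parts. Lemma IV.3 bounds the total variance. Lemmas IV.4 and IV.5 limit the variance lying between an optimal trajectory and a nearly optimal one. Lemma IV.6 bounds the sampling error that a policy can collect there.

**Lemma IV.3.** *Both $\sum_i\int_0^1v_i$ and $\sum_i\int_0^1\hat v_i$ are at most $T$. Also, $\hat v_i\le2v_i+2e_i$ and $\mathbb E\sum_i\int_0^1e_i\le T/N$.*

*Proof.* Since $z_i(y,u)-z_i(y,0)\in[0,1]$, its variance is at most its mean. Lemma IV.1(c) then gives $\int v_i\le\mathbb Eu_{i+1}$. The same argument applies to $\hat v_i$. The pointwise inequality follows from $\hat z_i=z_i+(\hat z_i-z_i)$.

By conditional centering of $\xi_i$ and Lemma IV.1(b),
$$\begin{aligned}\mathbb E\|\hat w_i-w_i\|_2^2&=\mathbb E\int\Big(\mathbb E_u(\hat z_i-z_i)^2-e_i+\frac{\hat v_i}N\Big)\\&\le\mathbb E\|\hat w_{i+1}-w_{i+1}\|_2^2-\mathbb E\int e_i+\frac1N\mathbb E\int\hat v_i .\end{aligned}$$
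Summing over $i$ proves the last claim. □

Run two policies $\pi,\pi'$ on the same demands. The slotwise maximum $\pi\vee\pi'$ and minimum $\pi\wedge\pi'$ of their levels satisfy (1), so both are policies. Convexity of $g_i$ gives
$$H(\pi\vee\pi')+H(\pi\wedge\pi')\le H(\pi)+H(\pi'). \tag{5}$$
Put $V(\pi)=\mathbb E\sum_i\int_0^{y_i}v_i$. The variance lying below $\pi$ and above $\pi'$ is
$$A(\pi,\pi')=V(\pi\vee\pi')-V(\pi')=V(\pi)-V(\pi\wedge\pi').$$
For $\lambda\in[1,2]$ and $0<\eta\le\frac12$, define
$$L=2\rho^{-1/2},\qquad S_\lambda(\eta)=3T\eta^2+2H^*_\lambda-H^*_{\lambda+\eta}-H^*_{\lambda-\eta}.$$

**Lemma IV.4.** *We have $\int_1^2S_\lambda(\eta)\,d\lambda\le5T\eta^2$. If the levels of $\pi$ are always at least those of $\pi^*$, or always at most those of $\pi^*$, then*
$$\frac\eta8\,|V(\pi)-V(\pi^*)|\le L\,\mathrm{Reg}(\pi)+S_\lambda(\eta). \tag{6}$$

*Proof.* For $x\in(0,1]$ and $\lambda\ge\frac12$, we have $x^\lambda|\ln x|\le1$ and $x^\lambda\ln^2x\le3$. By (2), every policy has $|\partial_\lambda H_\lambda|\le T$ and $\partial_\lambda^2H_\lambda\le3T$. In particular, $H^*_\lambda$ is $T$-Lipschitz.

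The last three terms of $S_\lambda$ integrate to
$$\int_0^\eta\big(H^*_{1+x}-H^*_{1+x-\eta}-H^*_{2+x}+H^*_{2+x-\eta}\big)\,dx\le2T\eta^2 .$$
This proves the first claim. The bound on the second derivative also gives, for the policy $\pi^*$ optimal at $\lambda$,
$$\mathrm{Reg}_{\lambda+\eta}(\pi^*)+\mathrm{Reg}_{\lambda-\eta}(\pi^*)\le S_\lambda(\eta). \tag{7}$$

Take $\lambda'=\lambda+\eta$ if $\pi$ lies above $\pi^*$, and $\lambda'=\lambda-\eta$ otherwise. Put $r=\lambda'/\lambda\in[\frac12,\frac32]$. Apply Lemma IV.2 at exponent $\lambda'$ to $f_i=w_i^r$. Medians commute with increasing maps, so
$$J_i(y)=\mathbb EZ^r-(\mathbb EZ)^r .$$
Here $Z$ is $\Phi_{i+1}[w_{i+1}](\gamma y,u_{i+1})$, formed at exponent $\lambda$, times an independent Bernoulli($\gamma$) variable. Note that $\operatorname{Var}Z\ge v_i(y)$.

For $Z\in[0,1]$ and $0<r\le2$, the second derivative of $x^r$ gives
$$\operatorname{sign}(r-1)\big(\mathbb EZ^r-(\mathbb EZ)^r\big)\ge\tfrac12r|r-1|\operatorname{Var}Z . \tag{8}$$
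Thus $\operatorname{sign}(r-1)J_i\ge\eta v_i/8$.

For $q\in\{b_i^\lambda,s_i^\lambda\}$ and $w\in[0,1]$, the numbers $w^r-q^r$ and $w-q$ have the same sign. Their ratio is at most $\max\{r,q^{r-1}\}\le L$. Hence each new gap is at most $L$ times the original one, and $\pi^*$ still has zero gap. Lemma IV.2 yields
$$H_{\lambda'}(\pi)-H_{\lambda'}(\pi^*)+\frac\eta8|V(\pi)-V(\pi^*)|\le L\,\mathrm{Reg}(\pi).$$
By (7), the first difference is at least $-S_\lambda(\eta)$. □

For real $t$, let $\pi_t$ minimize $H-tV$. It exists by dynamic programming with continuous costs and compact action sets. It does not depend on the data.

**Lemma IV.5.** *For $0<t\le1/(32L)$ and every policy $\pi$,*
$$\max\{A(\pi,\pi_t),A(\pi_{-t},\pi)\}\le\frac{\mathrm{Reg}(\pi)}t,$$
$$\max\{A(\pi_t,\pi^*),A(\pi^*,\pi_{-t})\}\le\frac{S_\lambda(16Lt)}{Lt}.$$

*Proof.* Optimality of $\pi_t$ and (5) give
$$tA(\pi,\pi_t)\le H(\pi\vee\pi_t)-H(\pi_t)\le H(\pi)-H(\pi\wedge\pi_t)\le\mathrm{Reg}(\pi).$$
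They also give
$$\mathrm{Reg}(\pi_t\vee\pi^*)\le H(\pi_t)-H(\pi_t\wedge\pi^*)\le tA(\pi_t,\pi^*).$$
Apply (6) to $\pi_t\vee\pi^*$ with $\eta=16Lt$, and rearrange. For $\pi_{-t}$, exchange $\vee$ and $\wedge$. □

For $\chi\in\{0,1\}^n$, let $\operatorname{runs}(\chi)$ count its maximal blocks of ones.

**Lemma IV.6.** *Let $\kappa,K>0$. Let $X_1,\dots,X_n$ be bounded and adapted, with $\mathbb E[e^{\kappa X_i}\mid\text{past}]\le1$. Then*
$$\mathbb E\max_{\chi\in\{0,1\}^n}\Big\{\sum_i\chi_iX_i-\frac K\kappa\operatorname{runs}(\chi)\Big\}\le\frac{-\mathbb E\sum_iX_i}{e^K-1}.$$

*Proof.* Set $Q_0=0$, and let $Q_i$ be $Q_{i-1}+X_i$ clipped to $[0,K/\kappa]$. Write $Q_i=Q_{i-1}+X_i+I_i-O_i$, where $I_i,O_i\ge0$ are the corrections at the lower and upper ends. On each run, $\sum X_i\le K/\kappa+\sum O_i$. The maximum is therefore at most $\sum_iO_i$.

Convexity gives
$$e^{\kappa(Q_{i-1}+X_i)}\ge e^{\kappa Q_i}+\kappa e^KO_i-\kappa I_i .$$
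Take expectations, sum, and substitute $\sum I_i=Q_n-\sum X_i+\sum O_i$. This gives
$$\kappa(e^K-1)\,\mathbb E\sum_iO_i\le\mathbb E\big[1+\kappa Q_n-e^{\kappa Q_n}\big]-\kappa\,\mathbb E\sum_iX_i .$$
The bracket is nonpositive. □

*Proof of the first bound in Theorem IV.1.* Write $R=\mathbb E\,\mathrm{Reg}(\hat\pi)$. By (4), $R\le P^++P^-$, where
$$P^+=\mathbb E\sum_i\int\chi_i\xi_i,\qquad \chi_i(y)=\mathbf 1\{y_i^*<y\le\hat y_i\},$$
and $P^-$ is defined with $-\xi_i$ on $\{\hat y_i<y\le y_i^*\}$.

A run of $\chi(y)$ starts only when $\hat y$ crosses $y$ upward or $y^*$ crosses it downward. Each trajectory starts at zero, so its downward variation is at most its upward variation. Hence (2) gives
$$\mathbb E\int_0^1\operatorname{runs}(\chi(y))\,dy\le2T. \tag{9}$$

Put $\tau=N^{-1/3}/(32L)$ and $t_j=4^j\tau$. Let $j_*$ be the largest $j$ with $t_j\le1/(32L)$. Assign each pair $(i,y)$ with $y>y_i^*$ to the first class $j\in\{0,\dots,j_*\}$ for which $y$ is at most the level of $\pi_{t_j}$ in slot $i$. If there is none, use class $j_*+1$. The classes depend on the fresh demands but not on the data.

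Let $\beta_j$ be the expected integral of $v$ over class $j$, and $\alpha_j$ that of $\chi v$. Lemma IV.5 gives
$$\alpha_0\le\beta_0,\qquad \alpha_j\le R/t_{j-1}\quad(j\ge1). \tag{10}$$
For $j\le j_*$, Lemmas IV.4 and IV.5 give
$$\int_1^2\beta_j\,d\lambda\le1280\,LTt_j . \tag{11}$$
This also holds for the last class, because $\beta_{j_*+1}\le T$ and $t_{j_*+1}>1/(32L)$.

Set $\theta_j=2^j\tau/32\le1$ and $K_j=\ln(1+16^j)$. Fix $y$ and the fresh demands, and reveal the data backward in time. Let
$$X_i=\mathbf 1\{(i,y)\text{ is in class }j\}\,\big(\xi_i(y)-\theta_j\hat v_i(y)\big).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, Lemma IV.6 applies with $\kappa=N\theta_j$ and $K=K_j$. Integrate over $y$, sum over classes, and use (9). Then replace $\hat v$ by $2v+2e$, using Lemma IV.3. We obtain
$$P^+\le2\sum_j\theta_j\big(\alpha_j+16^{-j}\beta_j\big)+\sum_j\frac{2TK_j}{N\theta_j}+\frac{4T}N .$$
Now $2\sum_{j\ge1}\theta_j/t_{j-1}\le\frac14$, and $\sum_jK_j2^{-j}$ is bounded. By (10), for an absolute constant $C$,
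$$P^+\le\frac R4+C\tau\sum_j8^{-j}\beta_j+\frac{CT}{N\tau}.$$
The same argument bounds $P^-$, with classes defined by the policies $\pi_{-t_j}$. Add the two bounds, absorb $R/2$, and integrate using (11). The result is
$$\overline R_N=O\Big(LT\tau^2+\frac T{N\tau}\Big)=O(LTN^{-2/3}). \qquad\square$$

*Remark 1:* If each decision has gap at most $\zeta/n$ with respect to $(\hat w_i)$, then (4) gains $\zeta$ and this bound gains $2\zeta$. The empirical program therefore need not be solved exactly.

### D. Value of Data under Random Tier Prices

The one-parameter result also covers independently drawn time-of-use prices.

**Corollary IV.1.** *Fix $a$, $\gamma$, the laws of the independent $u_i$, and an assignment of slots to $m$ tiers. Let $b_i$ be the price of its tier, and let $s_i=\mu b_i$. Draw the logarithms of the tier prices and of $\mu$ independently and uniformly from $[-\Lambda,0]$. The expected regret of SDP then obeys the bound of Theorem IV.1, with a constant depending only on $m$ and $\Lambda$. The same holds with $\mu$ fixed at 1.*

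*Proof.* Let $F(x)$ be the expected regret at the vector of logarithms $x$, and let $\mathcal B$ be the box. For $\lambda\in[1,2]$ we have $\mathcal B/\lambda\subseteq\mathcal B$, so
$$\int_{\mathcal B}F(x)\,dx\le2^{m+1}\int_{\mathcal B}F(\lambda x)\,dx .$$
Average over $\lambda$, and apply Theorem IV.1 to each $x$ with $\rho=e^{-2\Lambda}$. □

## V. Lower Bounds

### A. A Two-Tier Tariff

**Theorem V.1.** *Let $4\le T\le n$ and $N\ge1$. There is a battery with leakage, no conversion loss and no binding speed limit, together with a tariff alternating between $\frac12$ and $1$ for at most $n$ slots, with the following property. For every learner, possibly randomized, some independent $\{0,1\}$-valued demands with turnover at most $T$ give*
$$\overline R_N\ge2^{-19}\min\Big\{\frac T{N^{2/3}},\ \frac nN\Big\}.$$

In the construction, a large load becomes more likely from day to day. Charging early wastes energy through leakage, while charging late risks the peak price. As $\lambda$ varies, the best day to charge moves through the calendar.

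*Proof.* Set
$$B=\lfloor T/4\rfloor,\qquad k=\lfloor\min\{N^{1/3},n/T\}\rfloor,\qquad \gamma=1-\frac1{8k},\qquad h=\frac14\sqrt{\frac kN}\le\frac1k .$$
Take $a=1$ and $u_i=d_i$. A day consists of an off-peak slot followed by a peak slot. At exponent $\lambda$, their prices are $\ell=2^{-\lambda}$ and $1$. Use $B$ blocks of $k$ days, followed by one off-peak slot. This takes $2kB+1\le n$ slots.

*Demands.* Define
$$q(\lambda)=\frac{1-\gamma^2}{\gamma}\cdot\frac{\ell}{1-\gamma\ell}.$$
On $[1,2]$, direct calculation gives
$$\frac1{16k}\le q(\lambda)\le\frac1{3k},\qquad \frac1{24k}\le-q'(\lambda)\le\frac1{2k}. \tag{12}$$
The first slot of each block and the final slot have demand 1. All other off-peak demands are zero.

Put $\lambda_j=2-j/k$ for $j=1,\dots,k$. On day $j$ of a block, the peak demand is Bernoulli with mean
$$q_j\in\{q(\lambda_j),\,q(\lambda_j+h)\}.$$
Choose between these values by independent fair bits, one for each day of each block. For every choice, the turnover is at most
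$$1+\frac{2kB+1}{8k}+(B+1)+\frac B3\le4B\le T .$$

*Marginal values.* Each $w_i$ is constant on $(0,1]$. Indeed, at price $p$, the operator $\Phi$ sends a constant $w$ to $p$ if $u=1$, and to $\min\{p,w\}$ if $u=0$. In peak slots, the derivative of (3) is therefore at most $-\frac12$.

Let $x_j$ be this derivative in the off-peak slot of day $j$. With $x_{k+1}=0$, the recursion reads
$$x_j=\gamma(1-\gamma\ell)\big(q_j-q(\lambda)\big)+\gamma^2(1-q_j)\min\{0,x_{j+1}\}. \tag{13}$$

*The critical day.* Fix $\lambda$ in the middle half of $[\lambda_j,\lambda_j+h]$, and put $\Delta=h/(256k)$. By (12) and $\gamma(1-\gamma\ell)\ge\frac7{16}$, the first term of (13) has magnitude at least $\Delta$ on every day. It is negative before day $j$ and positive after it. Fix a block, and let $Y$ be the level chosen in the off-peak slot of its day $j$.

If $q_j=q(\lambda_j)$, then $x_j\ge\Delta$. The gap in that slot is at least $\Delta(1-Y)$.

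If $q_j=q(\lambda_j+h)$, the derivative is at most $-\Delta$ in every slot of the block up to and including that one. Each such gap is at least $\Delta$ times the distance from the lowest feasible level. That level is zero in the first slot and at most $y_{i-1}$ afterward. These gaps therefore sum to at least $\Delta Y$.

*Indistinguishability.* Fix all other bits. The level $Y$ is chosen before the peak of day $j$, so the remaining bit affects it only through $N$ Bernoulli samples. By (12), their Kullback–Leibler divergence is at most
$$N\,\frac{(h/2k)^2}{(1/16k)(2/3)}=\frac{6Nh^2}k=\frac38 .$$
By Pinsker's inequality, the two expectations of $Y$ differ by at most $\frac12$. Averaged over the bit, the expected total gap of the block is at least $\Delta/4$.

The admissible values of $\lambda$ have total measure $kh/2$. Summing over blocks, the average of $\overline R_N$ over all bits is at least
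$$B\cdot\frac{kh}2\cdot\frac\Delta4=\frac{Bk}{2^{15}N}.$$
Some choice of bits attains this value. Finally, $B\ge T/8$ and $k\ge\frac12\min\{N^{1/3},n/T\}$. □

Fix $\rho\le\frac12$. Taking $n\ge TN^{1/3}$ shows that averaged regret $\epsilon T$ requires $\Omega(\epsilon^{-3/2})$ samples. Taking $T=n$ shows that averaged regret $n\epsilon$ requires $\Omega(\epsilon^{-1})$. Together with Theorem IV.1, this proves the last two rows of Table I.

*Remark 2:* With $k=1$ and the single exponent $\lambda=1+h/2$, the same proof gives regret at least $B/(4096\sqrt N)$ in $2B+1$ slots. This is the familiar worst-case barrier, so the averaging cannot be dropped.

### B. A Lossy Battery of Fixed Efficiency

Corollary IV.1 fixes the efficiency only when it equals 1. No other fixed value would do.

**Proposition V.1.** *Fix $\mu\in(0,1)$ and $a=\gamma=1$. Consider five slots with buying prices $(b_1,b_2,1,b_2,1)$ and selling prices $\mu$ times these. For each $N$ there are two product demand laws, not depending on the prices, with the following property. Whenever $0<b_1<\mu b_2/2$ and $b_2<\mu$, every learner's expected regret, averaged over the two laws, is at least $\mu(1-\mu)b_2/(32\sqrt N)$.*

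*Proof.* Let $\Delta=\mu(1-\mu)/(4\sqrt N)$. Take $u=(0,1,\frac12Z,0,\frac12)$, where $Z$ is Bernoulli with mean $q=\mu\pm\Delta$.

The median recursion gives $w_4=\mu$ and $w_3=b_2$ below level $\frac12$, and both vanish above it. Consequently,
$$w_2(y)=\begin{cases}q\mu+(1-q)b_2,&y<\frac12,\\ qb_2,&y>\frac12,\end{cases}\qquad w_1\ge\mu b_2 .$$
If $q=\mu+\Delta$, each unit left unfilled in slot 1 or sold in slot 2 has gap at least $\Delta b_2$. The total gap is then at least $\Delta b_2(1-y_2)$. If $q=\mu-\Delta$, the gap in slot 2 is at least $\Delta b_2(y_2-\frac12)^+$.

These two nonnegative losses sum to at least $\Delta b_2/2$ for every $y_2$. The sample laws have divergence at most $16N\Delta^2/(\mu(1-\mu))\le\frac14$, so their total variation distance is at most $\frac12$. The average regret is therefore at least $\Delta b_2/8$. □

## VI. Conclusion and Discussion

For independent demands and prices in a fixed positive range, we determined the price-averaged sample complexity of storage control at regret $\epsilon T$. It is $\Theta(\epsilon^{-3/2})$, and SDP without discretization attains it. In this minimax sense, no other pairing of estimator and controller uses data more efficiently by more than a constant factor. Conversion loss changes what must be averaged, because it creates ties that persist across an open set of tariffs.

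Our bounds concern expected regret. A logarithmic gap remains when $n/T$ is smaller than $N^{1/3}$. The two-tier lower bound uses leakage, and we have not determined the rate for a bounded number of tiers without it.

## Appendix A: Proof of Lemma IV.1

As a function of $c\in[-a,1+u]$, expression (3) is the supremal convolution of two concave functions. The first has slopes $f$ on an interval of length 1. The second has slope $b_i^\lambda$ on length $a$ and slope $s_i^\lambda$ on length $u$. The derivative of the convolution is the decreasing rearrangement of all these slopes.

For almost every $c\in[0,1]$, this rearrangement exceeds $t$ exactly when

- $f(c+a)>t$, if $t\ge b_i^\lambda$;
- $f(c)>t$, if $s_i^\lambda\le t<b_i^\lambda$;
- $f(c-u)>t$, if $t<s_i^\lambda$.

These are also the conditions for the median to exceed $t$, which proves (a).

Decreasing rearrangement is a contraction in $L^2$, and the added slopes are the same for $f$ and $\tilde f$. This proves (b).

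The median is nondecreasing in $u$. The value $M_i[f](0,u)$ does not depend on $u$, and $M_i[f](1,u)\le M_i[f](1,0)+u$. Together with (a), these facts prove (c). □

## Appendix B: Proof of the Second Bound in Theorem IV.1

Write $w_{i,\lambda}$ for the marginal value at exponent $\lambda$, and put $\omega_{i,\lambda}=(w_{i,\lambda})^{1/\lambda}$.

**Lemma B.1.** *For each $i$ and $y$, the value $\omega_{i,\lambda}(y)$ is nondecreasing in $\lambda\in[1,2]$. If $\lambda$ and $\lambda'=\lambda\pm\eta$ lie in $[1,2]$, with $\eta>0$, then for $x>0$,*
$$\Pr\big[\pm\big(\hat w_{i,\lambda}(y)-\omega_{i,\lambda'}(y)^\lambda\big)\ge x\big]\le e^{1-N\eta x/4}.$$

*Proof.* Put $r=\lambda'/\lambda\in[\frac12,2]$ and $f_i=(\omega_{i,\lambda'})^\lambda$. All operators below use exponent $\lambda$. Since medians commute with powers,
$$f_i(y)=(\mathbb EZ^r)^{1/r},$$
where $Z$ is $\Phi_{i+1}[f_{i+1}](\gamma y,u_{i+1})$ times an independent Bernoulli($\gamma$) variable. We claim that
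$$\pm\big(f_i(y)-\mathbb EZ\big)\ge\tfrac12|r-1|\operatorname{Var}Z\ge\tfrac\eta4\operatorname{Var}Z . \tag{14}$$
For $r>1$, use (8) and the fact that $x^r$ is $r$-Lipschitz on $[0,1]$. For $r<1$, apply (8) to $Z^r$ with exponent $1/r$, and use $\operatorname{Var}(Z^r)\ge r^2\operatorname{Var}Z$.

When $r>1$, (14) and the monotonicity of $\Phi$ give $f_i\ge w_{i,\lambda}$ by backward induction. This proves the first assertion.

Put $\kappa=N\eta/4$ and $D_i=\pm(\hat w_i-f_i)$. Let $\mathcal E$ be an independent exponential variable of rate $\kappa$. We prove by backward induction that
$$\mathbb E\varphi\big(D_i(y)^+\big)\le\mathbb E\varphi(\mathcal E) \tag{15}$$
for every $y$ and every nondecreasing convex $\varphi$. The case $i=n$ is immediate.

Writing $b,s$ for the two prices, the median has the two forms
$$\begin{aligned}\Phi[f]&=\min\{f(c-u),\ \max(s,f(c)),\ \max(b,f(c+a))\}\\&=\max\{f(c+a),\ \min(b,f(c)),\ \min(s,f(c-u))\}.\end{aligned}$$
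For the sign $+$, select a branch attaining the minimum for $f_{i+1}$. For the sign $-$, select one attaining the maximum. In either case,
$$\pm\big(\Phi_{i+1}[\hat w_{i+1}]-\Phi_{i+1}[f_{i+1}]\big)(\gamma y,u)\le D_{i+1}(y'(u))^+$$
for a point $y'(u)\in[0,1]$ that does not depend on the data. If the selected branch evaluates $f_{i+1}$ outside $[0,1]$, it equals a price for both functions, and any point will do.

Let $u^1,\dots,u^N$ be the samples of slot $i+1$. Then
$$D_i(y)\le X+\frac1N\sum_lD_{i+1}(y'(u^l))^+,$$
where
$$X=\pm\Big(\frac\gamma N\sum_l\Phi_{i+1}[f_{i+1}](\gamma y,u^l)-f_i(y)\Big).$$
Each term $\gamma\Phi_{i+1}[f_{i+1}](\gamma y,u^l)$ has mean $\mathbb EZ$ and variance at most $\operatorname{Var}Z$. By (14) and $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb Ee^{\kappa X}\le1$.

Condition on $u^1,\dots,u^N$, which are independent of $D_{i+1}$. Jensen's inequality and the induction hypothesis give
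$$\mathbb E\varphi(D_i(y)^+)\le\mathbb E\varphi\big((X+\mathcal E)^+\big).$$
Since $\Pr[X+\mathcal E>x]\le\mathbb Ee^{-\kappa(x-X)}\le e^{-\kappa x}$, this proves (15).

For $x\ge1/\kappa$, taking $\varphi(z)=(z-x+1/\kappa)^+$ gives the stated tail bound. For smaller $x$, the bound exceeds 1. □

We now bound the regret. Between the decision of SDP and a true maximizer from the same state, the true and empirical derivatives of (3) have weakly opposite signs. Hence
$$\mathrm{Reg}_\lambda(\hat\pi)\le\sum_i\sum_{q\in\{b_i,s_i\}}\int_0^1|w_{i,\lambda}-q^\lambda|\;\mathbf 1\big\{(w_{i,\lambda}-q^\lambda)(\hat w_{i,\lambda}-q^\lambda)\le0\big\}\,dy. \tag{16}$$
Fix $i$, $y$ and $q$, and put $x(\lambda)=\omega_{i,\lambda}(y)-q$, a nondecreasing function. For $\omega\in[0,1]$ and $\lambda\in[1,2]$,
$$\rho|\omega-q|\le|\omega^\lambda-q^\lambda|\le2|\omega-q| .$$

For $j\ge1$, the set where $2^{-j}<x(\lambda)\le2^{1-j}$ is an interval. Let $\lambda_0$ be its left endpoint. Apply Lemma B.1 with the sign $-$ and $\eta=(\lambda-\lambda_0)/2$, so that $\lambda'$ lies in the same interval. The expected integrand of (16), integrated over this interval, is at most
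$$\int_0^\infty4\cdot2^{-j}\exp\big(1-N\rho2^{-j}t/8\big)\,dt=\frac{32e}{\rho N}.$$
The interval where $2^{-j}<-x(\lambda)\le2^{1-j}$ is handled in the same way, using its right endpoint and the sign $+$.

The indices $j\le\lceil\log_2N\rceil$ cover all $\lambda$ with $|x(\lambda)|>1/N$. The remaining values contribute at most $2/N$. Integrating over $y$ and summing over $i$ and $q$ gives
$$\overline R_N=O\Big(\frac{n\log(2N)}{\rho N}\Big). \qquad\square$$
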